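# Voting Twice on a Circle: The Price of Group Strategyproofness for Obnoxious Facility Location With Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal tradeoff between consistency and robustness for deterministic obnoxious facility location on a circle, both for strategyproof and for group strategyproof mechanisms. The two answers differ. The tradeoff of Istrate and Bonchiş is optimal under group strategyproofness. A strategyproof mechanism that chooses among the corners of an inscribed rectangle, by two separate votes, beats it at every consistency level between 1 and 3. For instance, 7/5-consistency requires robustness 11 in the first class and only 5 in the second. Without predictions both classes have optimal ratio 3. The lower bounds assume nothing about anonymity or the possible outputs. They follow from a structure theorem: unless a single agent can impose some outcome, the range of a strategyproof rule on a circle is a pair of points or the vertex set of a rectangle.

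## 1 Introduction

In *mechanism design with predictions* [1, 17], the designer receives the agents' reports together with an unreliable guess of the best outcome. A mechanism is judged by its approximation ratio when the guess is right (*consistency*) and when the guess is arbitrary (*robustness*).

Istrate and Bonchiş [11] brought this model to *obnoxious facility location*, where every agent wants the facility far away. On segments, squares, circles and (for peripheral predictions) trees, they obtained consistency $\beta=\frac{3-\lambda}{1+\lambda}$ and robustness $\gamma=\frac{3+\lambda}{1-\lambda}$ for $0\le\lambda<1$. This is the curve
$$(\beta-1)(\gamma-1)=4. \tag{1}$$
They suggested that it may be optimal. Three of their four mechanisms hold one vote between two locations and are group strategyproof. The mechanism for the square holds one vote per coordinate. Two agents can manipulate it by trading votes, yet its guarantee is again (1).

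This leads to our question: **can a designer gain anything by holding a second vote and accepting such collusion?** On a segment the answer is no, since the two incentive notions coincide [2]. We show that on a circle the answer is yes, and we compute the gain exactly.

### 1.1 Contributions and Outline

We give a strategyproof mechanism for the circle that improves on (1) for every $1<\beta<3$ (Algorithm 1, Theorem 1). We prove that no deterministic strategyproof mechanism does better, and that no deterministic group strategyproof mechanism beats (1) (Theorem 2). Both lower bounds rest on a description of strategyproof rules with arbitrary range (Theorem 3), which does not involve predictions. The tradeoffs carry over to agents with dual preferences.

Section 2 fixes notation and Section 3 states the results. Section 4 explains the ideas, and Sections 5–7 contain the proofs. We close with related work (Section 8) and open problems (Section 9).

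## 2 Preliminaries

The circle is $X=\mathbb R/4\mathbb Z$ with the shortest-arc distance $d$. The circumference 4 is only a normalization. Arcs such as $[s,t]$ are traversed in the positive direction. The *antipode* of $y$ is $\bar y=y+2$, so $d(x,y)+d(x,\bar y)=2$ for all $x$.

There are $n$ agents with private locations $x_1,\dots,x_n$. A facility at $y$ gives agent $i$ utility $d(x_i,y)$. We write
$$SW(y)=\frac1n\sum_{i=1}^n d(x_i,y),\qquad OPT=\max_y SW(y).$$
On every profile,
$$SW(y)+SW(\bar y)=2. \tag{2}$$

A *rule* is a map $g:X^n\to X$. It is *strategyproof* if no agent can strictly gain by misreporting. It is *group strategyproof* if no joint misreport makes every member of a coalition strictly gain. An agent *imposes* $y$ if it has a report that makes the output $y$ whatever the others report.

A *mechanism* assigns a rule to each prediction $P\in X$. It is (group) strategyproof if all these rules are. It is *$\gamma$-robust* if its output $z$ always satisfies $OPT\le\gamma\,SW(z)$. It is *$\beta$-consistent* if $OPT\le\beta\,SW(z)$ whenever $SW(P)=OPT$. All mechanisms in this paper are deterministic.

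**Rectangles.** *Axis 1* is the diameter through 1 and 3, and *axis 2* is the diameter through 0 and 2. Given $a_1,a_2\ge0$ with $a_1+a_2=1$, put
$$A=a_2,\qquad B=2-a_2,\qquad C=2+a_2,\qquad D=-a_2 .$$
Thus $A$ is at distance $a_j$ from axis $j$, its mirror images in axes 1 and 2 are $B$ and $D$, and $C=\bar A$. Every inscribed rectangle has this form after a rotation.

An agent *supports vote $j$* if it lies in $H_j$, where $H_1=[1,3]$ and $H_2=[2,4]$. The results of the two votes select a corner:

| | vote 2 passes | vote 2 fails |
|---|---|---|
| **vote 1 passes** | $A$ | $D$ |
| **vote 1 fails** | $B$ | $C$ |

Embed $X$ in the plane by $x\mapsto(\cos\frac{\pi x}2,\sin\frac{\pi x}2)$. The corners become $(e_1c_1,e_2c_2)$, with fixed $c_1,c_2\ge0$ and with $e_j=+1$ or $-1$ according as vote $j$ passes or fails. The utility of an agent at $x$ is a strictly increasing function of
$$-e_1c_1\cos\tfrac{\pi x}{2}-e_2c_2\sin\tfrac{\pi x}{2}. \tag{3}$$

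A *committee* is a family of coalitions, called *winning*, that is closed under supersets, contains the set of all agents, and does not contain $\emptyset$. The other coalitions are *losing*. A committee *decides* a vote if the vote passes exactly when its supporters form a winning coalition.

We use one external result, for two binary issues. A linear order on $\{+,-\}^2$ is *separable* if the preferred value of each coordinate does not depend on the other coordinate.

**Theorem (Barberà, Sonnenschein and Zhou [4]).** *If a rule mapping profiles of separable linear orders onto $\{+,-\}^2$ is strategyproof, then each coordinate is decided by a committee, the supporters being the agents who prefer $+$ in that coordinate.*

## 3 Results

Our mechanism makes the prediction a corner of a rectangle and biases both votes in its favour.

> **Algorithm 1: The rectangle mechanism.**
>
> **Parameters:** $a_1,a_2\ge0$ with $a_1+a_2=1$, and quotas $\tau_1,\tau_2\in[0,\frac12]$.
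>
> **Input:** $x_1,\dots,x_n$. **Prediction:** $P$.
>
> 1. Rotate the coordinates so that $P=A$.
> 2. For $j=1,2$, let $\sigma_j$ be the fraction of agents in $H_j$. Vote $j$ passes if and only if $\sigma_j\ge\tau_j$.
> 3. Return the corner selected by the two votes.

Define
$$
\Gamma(\beta)=
\begin{cases}
\dfrac{2}{\beta-1}, & 1<\beta\le\frac75,\\[3mm]
\dfrac{4(\beta+1)}{7\beta-5-\sqrt{8(\beta-1)(3\beta-1)}}-1, & \frac75\le\beta\le1+\frac2{\sqrt5},\\[3mm]
\dfrac{\beta^2+3}{2(\beta-1)}, & 1+\frac2{\sqrt5}\le\beta\le3 .
\end{cases}
$$

**Theorem 1.** *Let $1<\beta\le3$ and $h=\frac{\beta-1}{\beta+1}$. With parameters*
$$\tau_1=\min\Big\{2h,\sqrt{h(h+\tfrac12)},\tfrac12\Big\},\qquad \tau_2=\min\{\tau_1,\;h+\tfrac12-\tau_1\},\qquad a_1=\frac h{\tau_1},$$
*Algorithm 1 is strategyproof, $\beta$-consistent and $\Gamma(\beta)$-robust for every $n$.*

For $\beta=7/5$ the rectangle is a square and both quotas are $1/3$. For larger $\beta$ the rectangle is elongated and the quotas differ.

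The degenerate choice $a_1=1$, $\tau_1=h$, $\tau_2=0$ is, up to ties, the group strategyproof mechanism of [11]. Its robustness is $\frac{\beta+3}{\beta-1}$, as in (1). (The statement of [11, Theorem 2] prints the robustness as $\frac{3+\lambda}{1+\lambda}$. The bound derived in its proof is $\frac{3+\lambda}{1-\lambda}$.) Each of the two mechanisms is optimal in its class.

**Theorem 2.** *Suppose that a strategyproof mechanism on the circle is $\beta$-consistent and $\gamma$-robust for arbitrarily large $n$, where $\gamma<\infty$. Then $\beta>1$ and $\gamma\ge3$. If $\beta\le3$, then:*

1. *$\gamma\ge\Gamma(\beta)$;*
2. *if the mechanism is group strategyproof, then $\gamma\ge\frac{\beta+3}{\beta-1}$.*

Section 7 proves a version for each fixed $n$. Here are some values of the optimal robustness.

| consistency | 1.1 | 1.4 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| group strategyproof | 41 | 11 | 9 | 5 | 3.67 | 3 |
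| strategyproof | 20 | 5 | 4.69 | 3.5 | 3.08 | 3 |

**Remark 1.** A rule that ignores the prediction is a special case of a mechanism. So the group strategyproof 3-approximation of Cheng, Yu and Zhang [6] is optimal among all deterministic strategyproof rules, and the two classes separate only when predictions are used. The separation is sharp near $(3,3)$. Improving the consistency to $3-\varepsilon$ costs $\Theta(\varepsilon)$ in robustness under group strategyproofness, but only $\Theta(\varepsilon^2)$ under strategyproofness.

Theorem 2 depends on the following structural result.

**Theorem 3.** *Let $g$ be a strategyproof rule on the circle, with range $R$. Then at least one of the following holds.*

1. *Some agent imposes some point.*
2. *$R$ has two points. On profiles with no agent equidistant from them, a committee decides between them.*
3. *$R$ is the vertex set of a nondegenerate rectangle. On profiles with no agent on its axes, each of the two votes is decided by a committee.*

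*If $g$ is group strategyproof, then 1 or 2 holds.*

**Remark 2.** Alternative 1 cannot be strengthened to dictatorship. Let $R=\{\pm\frac12,\pm\frac32,-1\}$. Agent 2 picks its favourite point of $R$. If this is $\frac12$ or $\frac32$, and agent 1 strictly prefers the negative of that point, the negative is returned instead. Agent 1 clearly cannot gain by lying. Agent 2 always gets its best point in $R$ or in $\{-\frac12,-1,-\frac32\}$, and only agent 1's report determines which set applies. So this rule is strategyproof, has five outcomes and has no dictator.

### 3.1 The case of dual preferences

With dual preferences [8, 18], some agents want the facility nearby, and agents may also misreport their type. On the circle, such an agent at $x$ has utility $2-d(x,y)=d(\bar x,y)$. It is therefore indistinguishable from an obnoxious agent at $\bar x$. Our upper bounds extend by making this substitution, and our lower bounds extend by restricting to obnoxious agents. Hence **Theorems 1 and 2 hold unchanged for dual preferences.**

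## 4 Proof Idea for Theorems 1 and 2

Vote $j$ guarantees welfare $a_j\tau_j$, because its result agrees with at least a $\tau_j$ fraction of the agents. When it alone overrules a correct prediction, the loss is at most $2a_j\tau_j$.

The two guarantees **add up**, but the two losses **need not**. At most half of the agents lie strictly on either side of an optimal point, and this limits the damage when both votes fail.

The resulting optimization problem is as follows. Call the parameters of Algorithm 1 *$h$-admissible* if
$$a_1\tau_1\le h,\qquad a_2\tau_2\le h,\qquad \tau_1+\tau_2\le h+\tfrac12 . \tag{4}$$
Their *value* is $a_1\tau_1+a_2\tau_2$. Let $\Phi(h)$ be the largest value of $h$-admissible parameters.

**Lemma 1.** *The function $\Phi$ is continuous, and*
$$
\Phi(h)=\begin{cases}
2h, & 0\le h\le\frac16,\\
3h+\frac12-\sqrt{2h+4h^2}, & \frac16\le h\le\frac{\sqrt5-1}4,\\
2h-2h^2, & \frac{\sqrt5-1}4\le h\le\frac12,\\
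\frac12, & h\ge\frac12 .
\end{cases}
$$
*For $0<h\le\frac12$, the parameters in Theorem 1 attain it.*

**Proof.** Clearly $\Phi(h)\le\min\{2h,\frac12\}$. For $h\le\frac16$ this is attained by $a_j=\frac12$, $\tau_j=2h$. For $h\ge\frac12$ it is attained by $a_1=1$, $\tau_1=\tau_2=\frac12$.

Let $\frac16\le h<\frac12$, put $\kappa=h+\frac12$, and assume by symmetry that $\tau_1\ge\tau_2$. If $\tau_1\le h$, the value is at most $h$. Otherwise, using $a_1\le h/\tau_1$ and $\tau_2\le\kappa-\tau_1$, the value is
$$\tau_2+a_1(\tau_1-\tau_2)\le h+(\kappa-\tau_1)\Big(1-\frac h{\tau_1}\Big)=\kappa+2h-\tau_1-\frac{\kappa h}{\tau_1}.$$
This bound exceeds $h$ and is largest at $\tau_1=\min\{\sqrt{\kappa h},\frac12\}$. Equality holds for $a_1=h/\tau_1$ and $\tau_2=\kappa-\tau_1$. These parameters are admissible: $\kappa/2\le\tau_1\le2h$ gives $\tau_2\le\tau_1$ and $a_2\le a_1$. Substitution gives the formulas. $\square$

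For $h=\frac{\beta-1}{\beta+1}$ and $1<\beta\le3$, a direct calculation gives
$$\beta=\frac{1+h}{1-h},\qquad \Gamma(\beta)=\frac2{\Phi(h)}-1,\qquad \frac{\beta+3}{\beta-1}=\frac2h-1. \tag{5}$$

For the lower bound, we use Theorem 3 to extract nearly admissible parameters from an arbitrary mechanism. Its committees need not be quotas, and the prediction need not be a corner or even lie off the axes.

## 5 Proof of Theorem 1

We show that any $h$-admissible parameters with $h\le\frac12$ and value $\mu>0$ give robustness $\frac2\mu-1$ and consistency $\frac{1+h}{1-h}$. The theorem then follows from Lemma 1 and (5).

**Strategyproofness:** By (3), whatever the result of the other vote, an agent in $H_j$ weakly prefers vote $j$ to pass, and an agent outside $H_j$ weakly prefers it to fail. A misreport can change each vote only against this preference.

**Robustness:** If vote $j$ fails, then more than a $1-\tau_j\ge\tau_j$ fraction of the agents lie outside $H_j$. After reflecting in the axes of the failed votes, we may therefore assume that the output is $A$ and that $\sigma_j\ge\tau_j$ for both $j$. We claim that
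$$SW(A)+SW(y)\ge2\mu\qquad\text{for all }y\in X. \tag{6}$$
The reflection $x\mapsto1-x$ exchanges the indices 1 and 2, so we may assume $y=A+\delta$ with $0\le\delta\le2$. Put $\varphi(x)=d(x,A)+d(x,y)$. Then $\varphi\ge\delta$ everywhere.

*Case 1: $\delta\le a_1$.* Here $y\in[A,1]$, and
$$\varphi(x)\ge\delta+2(a_1-\delta)\,\mathbf 1[x\in H_1]+2a_2\,\mathbf 1[x\in H_2].$$
On $(0,1)$ this says $\varphi\ge\delta$. On $[1,2)$ we have $\varphi\ge\varphi(1)=2a_1-\delta$. On $(-1,0]$ we have $\varphi\ge\varphi(0)=2a_2+\delta$. On $[2,3]$ we have $\varphi\ge2$. Averaging over the agents gives
$$SW(A)+SW(y)\ge2\mu+(1-2\tau_1)\delta\ge2\mu .$$

*Case 2: $\delta>a_1$.* The point 1 lies on $[A,y]$. So for $x\in H_2$ the triangle inequality gives $\varphi(x)\ge2d(x,1)-\delta\ge2-\delta$. Hence
$$SW(A)+SW(y)\ge\tau_2(2-\delta)+(1-\tau_2)\delta\ge2\tau_2+(1-2\tau_2)a_1=a_1+2a_2\tau_2\ge2\mu .$$

This proves (6). Taking $y=A$ gives $SW(A)\ge\mu$. Taking $y$ antipodal to an optimum and using (2) gives $OPT\le SW(A)+2-2\mu$. Therefore
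$$\frac{OPT}{SW(A)}\le1+\frac{2-2\mu}\mu=\frac2\mu-1 .$$

**Consistency:** Suppose that $A$ is optimal. If both votes pass, there is nothing to prove.

*Exactly one vote fails.* By symmetry it is vote 1, and the output is $B$. Agents outside $H_1$ weakly prefer $B$ to $A$, and each of the others loses at most $d(A,B)=2a_1$. So $SW(A)-SW(B)\le2a_1\tau_1\le2h$. Also $SW(A)\ge SW(\bar B)=2-SW(B)$. Together these give
$$SW(A)-SW(B)\le h\,\big(SW(A)+SW(B)\big),$$
which is the required bound.

*Both votes fail.* The output is $C$. Each of the open half circles $(A,C)$ and $(C,A)$ contains at most half of the agents, since otherwise a small move of $A$ would increase the welfare. Consider
$$d(x,A)-\mathbf 1[x\in H_1]-\mathbf 1[x\in H_2].$$
This quantity is at most $a_1$ on $(A,C)$, at most $a_2$ on $(C,A)$, and at most 0 at $A$ and $C$. Hence
$$SW(A)\le\frac{a_1+a_2}2+\sigma_1+\sigma_2\le\frac12+\tau_1+\tau_2\le1+h .$$
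By (2), $SW(C)\ge1-h$. $\square$

## 6 Proof of Theorem 3

In Sections 6.1 and 6.2 we describe each agent by its *peak* $\bar x_i$. Agents then want the facility as close to their peak as possible.

**Lemma 2.** *Fix the reports outside a coalition $S$ in a strategyproof rule, and let $O$ be the set of outcomes that $S$ can produce. If all members of $S$ report $p$, the outcome is a point of $O$ nearest to $p$. In particular, $O$ is closed.*

**Proof.** Start from any reports of $S$ and change them to $p$ one at a time. By strategyproofness, no step increases the distance from the outcome to $p$. For closedness, take $p$ in the closure of $O$. $\square$

### 6.1 Two agents

Let $G(p,q)$ be a strategyproof two-agent rule with range $R$. Its *option sets* are
$$O_1(q)=\{G(p,q):p\in X\},\qquad O_2(p)=\{G(p,q):q\in X\}.$$
Lemma 2 gives three facts.

- $G(p,q)$ is nearest to $p$ in $O_1(q)$, and nearest to $q$ in $O_2(p)$.
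- $G(q,q)$ is nearest to $q$ in $R$.
- If $G(p,q)=y$, then $G(p,y)=G(y,q)=y$.

A *hole* of a nonempty closed set $O\subseteq R$ is a connected component of $X\setminus O$ that meets $R$.

**Lemma 3.** *Let $p\in X$, and let $F:X\to R$ have range $O$. Suppose that, for every $q$, the point $F(q)$ is nearest to $q$ in $O$ and $d(p,F(q))\le d(p,G(q,q))$. Then every hole of $O$ contains $\bar p$. In particular, $O$ has at most one hole.*

**Proof.** The set $O$ is closed, as in Lemma 2. Suppose a hole $(u,v)$ misses $\bar p$. The only local maximum of $d(p,\cdot)$ is at $\bar p$. So one endpoint, say $u$, is strictly farther from $p$ than every point of the hole.

Take $q$ slightly off the midpoint of the hole, on the side of $u$. Then $F(q)=u$. Since the hole meets $R$, the point $G(q,q)$ lies in the hole. Thus $d(p,G(q,q))<d(p,F(q))$, a contradiction. $\square$

The lemma applies to $F=G(p,\cdot)$. So every hole of $O_2(p)$ contains $\bar p$, and symmetrically every hole of $O_1(q)$ contains $\bar q$.

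Call $y\in R$ *irregular* if, for some $i$, we have $O_i(y)\ne\{y\}$ and $y$ is an endpoint of a hole of $O_i(y)$. We will use the following observation, and its version with the agents exchanged.

> **(∗)** If $y$ is nearest to $p$ in $O_1(y)$, but not nearest to $p$ in $R$, then $y$ is irregular or agent 2 imposes $y$.

Indeed, the open ball of radius $d(p,y)$ around $p$ misses $O_1(y)$, meets $R$, and has $y$ as an endpoint. So $y$ is irregular unless $O_1(y)=\{y\}$. Note that the first hypothesis of (∗) holds whenever $G(p,q)=y$ for some $q$.

**Lemma 4.** *Suppose $v$ is irregular. Then $\bar v\in R$, and one of the closed half circles with endpoints $v,\bar v$ contains exactly three points of $R$. Moreover, every $y\in R$ with $\bar y\notin R$ is imposed by one of the agents.*

**Proof.** By symmetry, assume that $O_1(v)$ has the hole $(-\ell,\ell)$, where $v=\ell$ and $0<\ell<2$. Represent outcomes by numbers in $(-2,2]$, and put
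$$G^\pm(q)=\lim_{\varepsilon\downarrow0}G(\pm\varepsilon,q).$$
These limits exist. They are the points of $O_1(q)$ nearest to 0, with a tie resolved according to the sign. Hence, for every $q$,
$$G^-(q)=G^+(q)\qquad\text{or}\qquad G^-(q)=-G^+(q)<0. \tag{7}$$

Let $O^\pm$ be the range of $G^\pm$. Both maps satisfy the hypotheses of Lemma 3 with $p=0$. The first follows by taking limits in $d(q,G(\pm\varepsilon,q))\le d(q,G(\pm\varepsilon,q'))$. The second holds because $G(q,q)\in O_1(q)$. So every hole of $O^\pm$ contains the point 2.

Since $G(0,0)\in O_1(0)$, the point $G^-(0)$ is nearest to 0 in $R$. It therefore lies in $(-\ell,\ell)$. Also $G^\pm(\ell)=\pm\ell$, so $\ell\in O^+$, while $-\ell$ is nearest to $\ell$ in $O^-$. It follows that $\ell$ lies in a hole $(s,4-\ell)$ of $O^-$, where
$$-\ell<G^-(0)\le s<\ell .$$

Take $q$ slightly larger than $(s+\ell)/2$. It precedes the midpoint of this hole, so $G^-(q)=s$. Since $\ell\in O^+$, we have $G^+(q)\in(s,\ell]$. By (7), $s=-w$ and $G^+(q)=w$ for some $0<w<\ell$. As $G^-(0)\le-w$, the set $R$ misses $(-w,w)$.

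Both $w$ and $\ell$ belong to $O^+$, and no hole of $O^+$ lies between them. So every $y\in R\cap[w,\ell]$ satisfies $G^+(y)=y$. It also satisfies $G^-(y)\in\{-w,-\ell\}$. By (7), $R\cap[w,\ell]=\{w,\ell\}$.

As $q$ moves from $w$ to $\ell$, the value $G^+(q)$ therefore jumps from $w$ to $\ell$ at $(w+\ell)/2$. By (7), $G^-(q)$ jumps from $-w$ to $-\ell$ at the same point. But $G^-$ makes this jump at the midpoint $(4-\ell-w)/2$ of its hole. Hence $w+\ell=2$. Thus $\bar v=-w\in R$ and $R\cap[\bar v,v]=\{-w,w,\ell\}$, which proves the first assertion.

Now let $y\in R$ with $\bar y\notin R$. By the first assertion, $y$ is not irregular. It is also not one of $\pm w,\pm\ell$, which form two antipodal pairs. Two cases remain.

- If $y\in(-\ell,-w)$, then $y$ is outside the unique hole of $O^-$, so $G^-(y)=y$. Thus $y$ is nearest to 0 in $O_1(y)$ but not in $R$. By (∗), agent 2 imposes $y$.
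- If $y\in(\ell,4-\ell)$, then $y$ is outside the unique hole of $O_1(v)$, so $G(y,v)=y\ne v$. By (∗) with the agents exchanged, agent 1 imposes $y$. $\square$

**Lemma 5.** *Suppose $|R|\ge3$ and $R$ is not the vertex set of a rectangle. Choose $y\in R$ with $\bar y\notin R$ if there is such a point, and arbitrarily otherwise. Then one of the two agents imposes $y$.*

**Proof.** Suppose first that some point is irregular. If $R$ were closed under antipodes, Lemma 4 would make it two antipodal pairs, that is, a rectangle. So $\bar y\notin R$, and Lemma 4 applies.

Suppose next that no point is irregular and that nobody imposes $y$. Let $t\in R\setminus\{y\}$ and $z=G(y,t)$. If $z=y$, then (∗) with the agents exchanged shows that agent 1 imposes $y$. So $z\ne y$, and (∗) shows that agent 2 imposes $z$. Symmetrically, agent 1 imposes $G(t,y)$.

Points imposed by different agents must coincide, so $z$ does not depend on $t$. Hence $O_2(y)=\{G(y,t):t\in R\}=\{y,z\}$. Since $|R|\ge3$, this set has a hole with endpoint $y$. So $y$ is irregular, a contradiction. $\square$

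### 6.2 Any number of agents

Fix $R$ and $y$ as in Lemma 5, and note that the choice of $y$ depends only on $R$. We show by induction on the number of agents that some agent imposes $y$ in every strategyproof rule $g$ with range $R$. For one agent this is clear.

For the inductive step, let $G(p,q)=g(p,q,\dots,q)$. By Lemma 2, $G$ is strategyproof, it has range $R$, and $O_2(p)$ is the whole range of $g(p,\cdot)$. If agent 1 imposes $y$ in $G$, it therefore does so in $g$.

Otherwise, Lemma 5 gives $y\in O_2(\bar y)$. Any hole of $O_2(\bar y)$ would contain $y$, so $O_2(\bar y)=R$. By induction, some agent $j$ imposes $y$ in $g(\bar y,\cdot)$. For an agent with peak $\bar y$, the point $y$ is the unique worst outcome. By strategyproofness, no other report of agent 1 can change that outcome. Hence $j$ imposes $y$ in $g$.

### 6.3 Two points and rectangles

We return to describing agents by their locations. If $|R|=1$, alternative 1 holds.

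Let $|R|=2$. By strategyproofness, an agent who moves within one open side of the bisector does not change the outcome. An agent who crosses the bisector can change the outcome only to its new favourite. Lemma 2 gives unanimity, so alternative 2 holds.

Let $R$ be a rectangle. Call a location *generic* if its distances to the four corners are distinct. By (3), generic locations induce exactly the eight separable linear orders. By strategyproofness, reports that induce the same order give the same outcome. By Lemma 2, the resulting rule on orders is onto. The theorem of [4] now gives two committees that decide the votes on generic profiles.

We extend this to all profiles off the axes, by induction on the number of nongeneric agents. Let $i$ be such an agent, and fix the others. By induction, the outcomes of $i$'s generic reports form a product set $Q\subseteq\{+,-\}^2$. Every corner is the favourite of some generic location, so $Q$ contains all the outcomes that $i$ can produce. By (3), agent $i$ has a unique best point in $Q$, namely the one the committees select. So alternative 3 holds.

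**Group strategyproofness:** In alternative 3, suppose that distinct agents $i$ and $j$ can be pivotal in votes 1 and 2, respectively. Assign the agents to sides of axis 1 so that $i$ is pivotal and is opposite to $j$. Independently, assign them to sides of axis 2 so that $j$ is pivotal and is opposite to $i$. Within their quadrants, put $i$ very near axis 1 and $j$ very near axis 2.

By (3), each of the two wins the vote it cares less about and loses the other. If $i$ reports across axis 1 and $j$ reports across axis 2, both votes are reversed and both agents strictly gain.

Every committee has a pivotal agent. So in a group strategyproof rule a single agent decides both votes. Fix a report of this agent off the axes. By Lemma 2, any outcome $y$ that the others can produce arises when they all report the location $\bar y$, which is also off the axes. Hence they cannot affect the outcome, and alternative 1 holds. $\square$

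## 7 Proof of Theorem 2

Put $h=\frac{\beta-1}{\beta+1}$ and $\mu=\frac2{\gamma+1}$. For every $n\ge5$ at which the guarantees hold, we prove that
$$\mu\le\Phi\Big(h+\frac8n\Big)+\frac8n . \tag{8}$$
For group strategyproof mechanisms we prove the stronger bound
$$\mu\le\min\Big\{h+\frac8n,\frac12\Big\}+\frac8n . \tag{9}$$
The theorem follows from Lemma 1 and (5) by letting $n\to\infty$.

By (2), the output $z$ satisfies $OPT\ge2-SW(z)$. Therefore
$$SW(z)\ge\mu\ \text{ always},\qquad SW(z)\ge1-h\ \text{ if $P$ is optimal}. \tag{10}$$

Fix $P$, and write $n=2k+1+r$ with $r\in\{2,3\}$. Place $r$ agents, the *anchors*, permanently at $\bar P$. This leaves a strategyproof rule $g$ for the other $2k+1$ agents, whom we call *free*. It is group strategyproof if the mechanism is. All coalitions and complements below are taken among the free agents.

Apply Theorem 3 to $g$. If a free agent imposes $y$, let it do so, and place the other $2k$ free agents at $y$. Then $\mu\le SW(y)\le8/n$, and both bounds hold. It remains to prove (8) for rectangles and (9) for two-point ranges.

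### 7.1 Rectangles

Use the coordinates of Section 2, reflected so that $P\in[0,1]$. Call a coalition *decisive* for a vote if it is winning or its complement is losing. Reflection in the axis of that vote exchanges these two conditions.

**Lemma 6.** *The coordinates can be chosen, with $P\in[0,1]$, so that there are disjoint coalitions $U_1,U_2$ of size $k$ and coalitions $L_j,S_j$ for $j=1,2$ such that:*

- *$L_j\subseteq U_j$ is losing in vote $j$, and $L_j=U_j$ if $P$ lies on axis $j$;*
- *$S_j$ is decisive for vote $j$, and $|S_j|\le|L_j|+1$;*
- *$|S_1\cap S_2|\le1$.*

**Proof.** If $P$ lies on an axis, call it axis 1. Number the free agents modulo $2k+1$ and consider the sets $\{tk+1,\dots,tk+k\}$ for $t=0,\dots,2k$. They form a cyclic sequence of odd length in which consecutive sets are disjoint. So there are disjoint sets $U,V$ of size $k$ that are both winning or both losing in vote 1.

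If $P$ lies on axis 1 and both sets are winning, reflect in that axis. Both become losing, because their complements were winning.

*Case 1: both are losing in vote 1.* Put $U_1=L_1=U$ and $U_2=V$.

- If $V$ is winning in vote 2, let $S_2$ be a minimal winning subset of $V$, let $L_2$ be $S_2$ with one agent removed, and let $S_1=V^c$.
- If $V$ is losing in vote 2, let $L_2=V$, $S_1=U^c$ and $S_2=V^c$.

*Case 2: both are winning in vote 1.* Then $P$ lies on neither axis. If both sets are losing in vote 2, apply Case 1 with the votes exchanged. Otherwise, say $V$ is winning in vote 2. Put $U_1=U$ and $U_2=V$. Let $S_j\subseteq U_j$ be minimal winning in vote $j$, and let $L_j$ be $S_j$ with one agent removed. $\square$

Set $\tau_j=|L_j|/(2k)\in[0,\frac12]$. Below, $\varepsilon>0$ is sufficiently small.

**Robustness:** The position of $P$ plays no role in this step, so we may temporarily reflect to make $S_j$ winning in vote $j$ for both $j$. Place $S_1\setminus S_2$ at $1+\varepsilon$ and $S_2\setminus S_1$ at $-\varepsilon$. Place their common agent, if there is one, at $C$, and all other free agents at $A$.

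The output is $A$. The anchors contribute at most 6 to the total distance, so
$$n\,SW(A)\le a_1|S_1|+a_2|S_2|+1+6+n\varepsilon\le a_1|L_1|+a_2|L_2|+8+n\varepsilon .$$
Letting $\varepsilon\to0$ and using (10),
$$\mu\le a_1\tau_1+a_2\tau_2+\frac8n . \tag{11}$$

**Making the prediction correct:** In the next two profiles, the free agent outside $U_1\cup U_2$ is at $A$ and supports neither vote. The other free agents form $k$ pairs. A pair located at $(x,x')$ contributes
$$d(x,y)+d(x',y)=4-d(\bar x,y)-d(\bar x',y)$$
to $n\,SW(y)$. We use two kinds of pairs.

- A pair is *favourable* if $P$ lies on a shortest arc between $\bar x$ and $\bar x'$. Its contribution is then maximized at $P$.
- The *neutral* pairs are $N_1=(1-\varepsilon,3+\varepsilon)$ and $N_2=(2-\varepsilon,\varepsilon)$. Their contributions are always within $2\varepsilon$ of 2. They are constant on $[-1+\varepsilon,1-\varepsilon]$ and on $[\varepsilon,2-\varepsilon]$, respectively.

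We use $N_j$ only when $L_j\ne U_j$, and in that case $P$ is off axis $j$. So there is $\rho>0$, independent of $\varepsilon$, such that every neutral pair in use has constant contribution within distance $\rho$ of $P$.

Now move the facility from $P$ to $y\ne P$. The anchors lose $r\,d(P,y)\ge2d(P,y)$ in total. The unpaired agent gains at most $d(P,y)$, and favourable pairs do not gain. Neutral pairs gain nothing if $d(P,y)\le\rho$, and at most $4k\varepsilon<\rho$ in total otherwise. Hence **$P$ is the unique optimum** of every such profile.

**Consistency, one failed vote:** Place $L_1$ at $B$, the rest of $U_1$ at $1-\varepsilon$, and $U_2$ at $3+\varepsilon$. This gives $k-|L_1|$ pairs $N_1$ and $|L_1|$ pairs $(B,3+\varepsilon)$. The latter are favourable, because $[-a_2,1+\varepsilon]$ is a shortest arc containing $P$.

The supporters of vote 1 are exactly $L_1$, so the output $z$ is $B$ or $C$. At either point, a favourable pair contributes $2-a_1+\varepsilon$. The anchors and the unpaired agent contribute at most 8. Therefore
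$$n\,SW(z)\le2k(1-a_1\tau_1+\varepsilon)+8 .$$
By (10), and by the symmetric argument for vote 2,
$$a_1\tau_1\le h+\frac8n,\qquad a_2\tau_2\le h+\frac8n . \tag{12}$$

**Consistency, two failed votes:** We claim that
$$\tau_1+\tau_2-\frac12\le h+\frac8n . \tag{13}$$
The left side equals $t/(2k)$, where $t=|L_1|+|L_2|-k$, so we may assume $t>0$.

Place $L_1$ at $2-\varepsilon$ and the rest of $U_1$ at $1-\varepsilon$. Place $L_2$ at $3+\varepsilon$ and the rest of $U_2$ at $\varepsilon$. These agents form $k-|L_1|$ pairs $N_1$, $k-|L_2|$ pairs $N_2$, and $t$ pairs $(2-\varepsilon,3+\varepsilon)$. The last are favourable, since $P\in[-\varepsilon,1+\varepsilon]$.

The supporters of vote $j$ are exactly $L_j$, so the output is $C$. There each favourable pair contributes $1+2\varepsilon$. Hence $n\,SW(C)\le2k-t+2k\varepsilon+8$, and (10) gives (13).

By (12) and (13), the parameters $a_j,\tau_j$ are $(h+\frac8n)$-admissible. So (11) implies (8).

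### 7.2 Two points

Take the bisector of the two points as axis 1, so that they are $A=a_2$ and $B=2-a_2$ with $0\le a_2<1$. Put $a_1=1-a_2$. Reflecting in axis 1 if necessary, assume $P\in[-1,1]$.

Choose $U,V$ as in the proof of Lemma 6, both losing if $P=\pm1$, and put $U_1=U$, $U_2=V$. If $U$ is losing, let $L_1=U$ and $S_1=U^c$. Otherwise let $S_1\subseteq U$ be minimal winning, and let $L_1$ be $S_1$ with one agent removed. Set $\tau_1=|L_1|/(2k)$.

The robustness argument above, with $S_2=\emptyset$, gives $\mu\le a_1\tau_1+8/n$.

If $P\in[-a_2,1]$, the profile for one failed vote applies unchanged and gives $a_1\tau_1\le h+8/n$.

If $P\in[-1,-a_2)$, replace each pair $(B,3+\varepsilon)$ in that profile by $(B,1-\varepsilon)$. The new pair is favourable, since $P\in[-1-\varepsilon,-a_2]$. The output is still $B$, where this pair contributes $a_1+\varepsilon\le2-a_1+\varepsilon$. So the same bound follows.

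Since also $a_1\tau_1\le\frac12$, we obtain (9). $\square$

## 8 Related Work

The closest work is that of Istrate and Bonchiş [11]. Their curve (1) is the best earlier deterministic guarantee for the circle that we know of. Algorithm 1 adapts their coordinatewise vote for the square, with the shape of the rectangle and the two quotas as free parameters. Their lower bound concerns mechanisms on a segment that return an endpoint. Mechanism design with predictions was introduced in [1, 17].

Without predictions, Cheng, Yu and Zhang [6] gave group strategyproof 3-approximations for paths, trees and circles. On a segment, strategyproof rules have at most two outcomes and the ratio 3 is optimal [2, 8, 9, 10]. Ibara and Nagamochi [10] also characterize two-candidate mechanisms in general metrics.

Rectangles appear as an exceptional case in the work of Öztürk, Peters and Storcken [13] on public bads in polygons. The same authors prove dictatorship on a disc [12]. Both results assume Pareto optimality. Schummer and Vohra [15] prove dictatorship on a cycle for onto rules, Dokow et al. [7] study onto rules on discrete cycles, and Chen and Wang [5] prove dictatorship for unanimous rules on strictly convex frontiers. In approximate mechanism design [14] the designer is free to restrict the range, so our lower bounds need Theorem 3, which allows any range. Its proof uses the option-set method of Barberà and Peleg [3] and the characterization in [4].

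That separate votes invite vote trading is classical. For a desirable facility in a strictly convex space, group strategyproofness is also known to be very restrictive [16]. In our setting it costs nothing without predictions, and Theorems 1 and 2 measure its cost with them.

## 9 Conclusions and Open Problems

On a circle, one vote is optimal if coalitions must be deterred, and two votes are optimal if only individual lies must be. The two optimal tradeoffs differ at every consistency level between 1 and 3. Several questions remain.

1. What are the optimal tradeoffs on higher-dimensional spheres? Inscribed boxes give strategyproof rules there, but our proof of Theorem 3 uses the cyclic order.
2. Is there a network on which strategyproof rules have a better asymptotic approximation ratio than group strategyproof ones even without predictions?
3. Which rules fall under alternative 1 of Theorem 3? Remark 2 shows that they are not all dictatorships.
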